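# WHICH RATES OF NONDISCRETE INDUCTION FORCE DIFFERENTIABILITY IN THE SCALAR SECANT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be an increasing homeomorphism of the real line. Suppose that the Secant method for $F(x)=y$ obeys the error estimate of nondiscrete induction, with rate $\omega(t)=tq(t)$, for every $y$ and every short starting interval containing the solution. Under a monotonicity and doubling assumption on $q$, we determine exactly which rates force $F$ to be continuously differentiable, and which force it to be locally absolutely continuous. The criterion is convergence at zero of $\int q^r(\log 1/q)^{-1/2}\,dt/t$, with $r=1$ and $r=2$ respectively. If the estimate may be delayed by thirteen steps, then every nondecreasing rate is attained by a singular function. In particular, there is a singular function on which the Secant method converges at least R-quadratically, from every starting pair and for every $y$.

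*Mathematics Subject Classification:* 65H05, 26A30, 26A46.

*Keywords:* Secant method, nondiscrete induction, point-based approximation, inverse theorem, singular function.

## 1. Introduction

The subject of this paper is the equation

$$F(x)=y, \tag{1.1}$$

where $F$ is an increasing homeomorphism of $\mathbf R$. Its solution $x^*$ is approximated by the Secant method

$$A(x_{n-1},x_n,x_{n+1})=y,\qquad A(u,v,w)=F(v)+F[u,v](w-v), \tag{1.2}$$

where $F[u,v]=(F(v)-F(u))/(v-u)$. Monotonicity is natural here, since a continuous function for which (1.2) is solvable from all nearby pairs is strictly monotone.

Argyros [2] studies such iterations in Banach space without assuming differentiability. He allows $A$ to be any point-based approximation, a two-point version of a notion of Robinson [11], and uses the nondiscrete induction of Potra and Pták [9] (see also [8]) to state estimates of the form

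$$|x_n-x^*|\le s(\omega^{(n)}(t)),\qquad s(t)=\sum_{k\ge0}\omega^{(k)}(t). \tag{1.3}$$

His first requirement is $|F(w)-A(u,v,w)|\le \ell|u-w||v-w|$. For the classical choice (1.2), this bounds the second divided differences of $F$, so it makes $F'$ Lipschitz. To see how far the hypotheses can be weakened, we ask how much smoothness the *conclusion* (1.3) requires.

Say that $F$ admits $\omega$ if (1.3) holds for every $y$ and every sufficiently close pair enclosing $x^*$, with $t=|x_0-x_{-1}|$. Suppose that $q(t)=\omega(t)/t$ is nondecreasing, tends to $0$ with $t$, and satisfies $q(t^2)\ge\theta q(t)$ for some $\theta>0$. Put

$$\mathcal I_r(\omega)=\int_0\frac{q(t)^r}{\sqrt{\log(1/q(t))}}\,\frac{dt}{t}. \tag{1.4}$$

For these rates, Theorems 1 and 3 give a complete answer.

- If $\mathcal I_1<\infty$, every $F$ admitting $\omega$ is $C^1$. Otherwise $\omega$ is admitted by a bi-Lipschitz function that has no one-sided derivatives at some point.
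- If $\mathcal I_2<\infty$, every $F$ admitting $\omega$ is locally absolutely continuous. Otherwise $\omega$ is admitted by a *singular* function, that is, one with $F'=0$ almost everywhere.

It is essential that (1.3) holds from the first step. Theorem 4 shows that, after a delay of thirteen steps, any nondecreasing rate is attained by a function with no finite nonzero derivative at any point. Newton's method cannot be started anywhere on that function, yet the Secant method converges from every pair.

The earlier convergence results known to us concern locally Lipschitz functions. Superlinear convergence is proved at simple roots of $C^1$ functions in [12], and for scalar semismooth equations by Potra, Qi and Sun [10]. Hernández and Rubio [6] treat nondifferentiable operators whose divided differences have small oscillation. Griewank et al. [5] use piecewise linear secant models. None of these results applies to a singular function.

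On the inverse side, the closest result is Carleson's [4]; see also [1]. It concerns functions whose slopes on adjacent intervals of length $t$ have ratio $1+O(q(t))$, which is what the case $n=1$ of (1.3) provides. The classical thresholds there are $\int_0q\,dt/t$ for continuous differentiability and $\int_0q^2\,dt/t$ for absolute continuity. We show that the second Secant step moves both thresholds by the square root in (1.4), and that all later steps together move them no further. Our constructions use Riesz products [13, Ch. V] and Kakutani's square-root test for singularity [7]. We make no claim about systems.

## 2. Preliminary results

Throughout, $F$ is an increasing homeomorphism of $\mathbf R$ and $x_{-1}\ne x_0$. If $x_n=x^*$ for some $n\ge0$, all later iterates are set equal to $x^*$. The iteration is then always defined.

**Definition 1.** A *rate of convergence* [9] on $T=(0,t_0]$ is a map $\omega:T\to T$ whose iterates $\omega^{(k)}$ make the series in (1.3) converge. We call it *regular* if $q(t)=\omega(t)/t$ is nondecreasing, $q(0^+)=0$, and $q(t^2)\ge\theta q(t)$ for some $\theta\in(0,1)$ and all small $t$.

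For a regular rate we shrink $T$ whenever convenient. Thus $q\le1/2$ and $t\le s(t)\le2t$. The doubling condition bounds $q(t)$ below by a negative power of $\log(1/t)$. Hence, for fixed $M$ and small $t$, we have $tq(t)^M\ge t^2$ and

$$\theta q(t)\le q(t')\le q(t)\qquad\text{for } tq(t)^M\le t'\le t. \tag{2.1}$$

In particular $q(\omega(t))\ge\theta q(t)$, so that

$$\omega^{(n)}(t)\ge\theta^{n^2}q(t)^n\,t\qquad(n\ge0). \tag{2.2}$$

The letter $C$ and the symbol $O$ involve constants depending at most on $\theta$.

**Definition 2.** $F$ *admits* the rate $\omega$ if there is $t_1>0$ such that (1.3) holds for all $n\ge0$ and all $y$, whenever $x^*$ lies between $x_{-1}$ and $x_0$ and $t=|x_0-x_{-1}|\le t_1$.

Write $e_n=x_n-x^*$ and $X_n=(x_{n-1},x_n)$. If $e_n\ne0$, put $\kappa_n=F[x_n,x^*]/F[x_{n-1},x_n]>0$. Then

$$x_{n+1}-x_n=-\kappa_ne_n,\qquad e_{n+1}=(1-\kappa_n)e_n=\frac{F(x^*)-A(x_{n-1},x_n,x^*)}{F[x_{n-1},x_n]}. \tag{2.3}$$

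The induction will use the sets

$$Z(t)=\big\{(u,v):\ \max\{|u-x^*|,|v-x^*|\}\le\min\{t,\,2|u-v|\}\big\}.$$

They contain $(x^*,x^*)$ and the starting pairs of Definition 2. By (2.3),

$$\kappa_n\ge\tfrac12\quad\Longrightarrow\quad X_{n+1}\in Z(\max\{|e_n|,|e_{n+1}|\}). \tag{2.4}$$

Let $X_n\in Z(t)$ and $e_n\neq0$. The last numerator in (2.3) is a combination of the values of $F$ at $x_{n-1},x_n,x^*$. Its coefficients have absolute sum at most $5$, and it vanishes for affine functions. So if $F$ is within $E$ of an affine function at these three points, then

$$|e_{n+1}|\le 5E/F[x_{n-1},x_n]. \tag{2.5}$$

For a compact interval $I$, let $A_I$ be the affine interpolant of $F$ at the endpoints, let $F[I]$ be its slope, and put

$$\beta(I)=\frac{\max_I|F-A_I|}{F[I]\,|I|}.$$

The first lemma is a standard chaining estimate.

**Lemma 1.** *Let $\beta(K)\le\eta\le1/8$ for all intervals with $|K|\le2t$. If $I$ and $J$ intersect and $|J|\le|I|\le t$, then*

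$$\Big|\log\frac{F[J]}{F[I]}\Big|\le24\eta\Big(1+\log\frac{|I|}{|J|}\Big).$$

*Proof.* If $K'\subset K$, $|K|\le 2t$ and $|K'|\ge|K|/2$, then $|F[K']/F[K]-1|\le4\beta(K)$. Hence

$$|\log(F[K']/F[K])|\le8\beta(K). \tag{2.6}$$

From $I\cup J$ one reaches $I$ in one such step, and $J$ in at most $2+\log_2(|I|/|J|)$ steps. □

An iterate may fall so close to $x^*$ that the slope there is very different from the current secant slope. The method then overshoots or stalls. The next lemma shows that it keeps at least half of the digits gained.

**Lemma 2.** *Let $\beta(I)\le\eta\le1/400$ for $|I|\le4t$. Let $X_n\in Z(t)$ and $|e_n|=t\exp(-\Lambda)$, where $1\le\Lambda<\infty$. Put $t'=t\exp(-\Lambda/2)$. Then there is $k\ge1$ such that*

$$|e_n|,\dots,|e_{n+k}|\le t',\qquad X_{n+k}\in Z(t'),$$

*and either $k=1$ or $2^k\le500\eta\Lambda$.*

*Proof.* The ratio $|x_n-x_{n-1}|/|e_n|$ lies between $1/2$ and $2\exp\Lambda$. By Lemma 1,

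$$\gamma:=|\log\kappa_n|\le72\eta\Lambda\le\Lambda/2.$$

Suppose that $|e_i|\le t$ and $\kappa_i<1/2$. Then $0<|e_{i+1}|<|e_i|$, and $|e_{i+1}|/|x_{i+1}-x_i|$ lies between $1$ and $1/\kappa_i$. Therefore

$$|\log\kappa_{i+1}|\le24\eta(1+|\log\kappa_i|)\le\tfrac12|\log\kappa_i|. \tag{2.7}$$

So there is a least $k\ge1$ with $\kappa_{n+k-1}\ge1/2$. If $k\ge2$, then $\log2<2^{2-k}\gamma$, which gives $2^k\le500\eta\Lambda$.

The errors do not increase up to index $n+k-1$. Also $\kappa_{n+k-1}\le\exp\gamma$, so $|e_{n+k}|\le|e_n|\exp\gamma\le t'$. Now apply (2.4). □

**Lemma 3.** *Let $\beta(I)\le1/400$ for all $I$. For every $y$, every starting pair and every $t>0$, some $X_n$ lies in $Z(t)$. Moreover, $X_n\in Z(t)$ implies $|e_i|\le t$ for all $i\ge n$. In particular $x_n\to x^*$.*

*Proof.* Once an iterate equals $x^*$, nothing remains to be proved. By (2.7) and (2.4), some $X_n$ lies in some $Z(t)$.

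Let $X_n\in Z(t)$, and let $K$ be the smallest interval containing $x_{n-1},x_n,x^*$. Then $|K|\le2t$ and $|K|\le2|x_n-x_{n-1}|$. By (2.5) and (2.6), $|e_{n+1}|\le t/20$.

If $\kappa_n\ge1/2$, then $X_{n+1}\in Z(t)$. Otherwise $|e_n|\le2|e_{n+1}|\le t/10$. Thus Lemma 2 applies, with $\Lambda\ge2$, at index $n+1$ or $n$. It yields a later pair in $Z(t/2)$, and the intermediate errors are at most $t$. Repeating this proves both assertions. □

## 3. Convergence analysis

In this section $\omega$ is regular. Suppose that $F$ admits $\omega$. Take the endpoints of a short interval $I$ as starting points and let $x^*$ range over $I$. Then (2.3) and the case $n=1$ of (1.3) give

$$\beta(I)\le2q(|I|). \tag{3.1}$$

The case $n=2$ gives more. If $F$ is far from affine on $I$, then its slopes at scale $\omega(|I|)$ must be close to $F[I]$.

**Lemma 4.** *Let $F$ admit $\omega$, let $h=|I|$ be sufficiently small, and put $q=q(h)$. If $J\subset I$ and $hq/2\le|J|\le hq$, then*

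$$\beta(I)\,\Big|\log\frac{F[J]}{F[I]}\Big|\le Cq^2. \tag{3.2}$$

*Proof.* Write $\beta=\beta(I)$. By (3.1), Lemma 1 applies with $\eta\le Cq$ to intervals of length at most $2h$. It bounds the logarithm in (3.2) by $Cq\log(1/q)$. We may therefore assume $\beta\ge q^{3/2}$.

Fix $z\in J$, take $y=F(z)$, and put $p(x)=F[x,z]$. For $u<z<v$,

$$A(u,v,z)-F(z)=\frac{(z-u)(v-z)}{v-u}\,\big(p(v)-p(u)\big).$$

Let $E$ be the largest modulus of the left side over the intervals $[u,v]\subset[z-h,z+h]$ that contain $z$ and have $z-h$ or $z+h$ as an endpoint. Then

$$|x-z|\,|p(x)-p(z-h)|\le2E\quad(z<x\le z+h),$$

$$|x-z|\,|p(x)-p(z+h)|\le2E\quad(z-h\le x<z).$$

In particular $h|p(z+h)-p(z-h)|\le2E$. So on $[z-h,z+h]\supset I$, the function $F$ is within $4E$ of $F(z)+p(z-h)(x-z)$. Consequently $\beta F[I]h\le8E$.

Start the method from a maximizing interval, labelled so that $|x_0-z|=h$. By (2.3), Lemma 1 and (1.3),

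$$\beta h/16\le|e_1|\le Cqh,\qquad|e_2|\le Cq^2h.$$

Hence $|1-\kappa_1|\le Cq^2/\beta\le C\sqrt q$, and so

$$\Big|\log\frac{F[x_1,z]}{F[x_0,x_1]}\Big|\le\frac{Cq^2}{\beta}.$$

Comparing both slopes with $F[z-h,z+h]$ gives $|\log(F[x_0,x_1]/F[I])|\le Cq$. Since $1/C\le|J|/|e_1|\le16q/\beta$, Lemma 1 also gives $|\log(F[J]/F[x_1,z])|\le Cq(1+q/\beta)$. Add the three estimates and use $\beta\le2q$. □

We can now prove the inverse theorem.

**Theorem 1.** *Let $F$ admit the regular rate $\omega$.*

(a) *If $\mathcal I_1(\omega)<\infty$, then $F\in C^1(\mathbf R)$ and $F'>0$.*

(b) *If $\mathcal I_2(\omega)<\infty$, then $F$ is locally absolutely continuous, and $(F')^p$ is locally integrable for every real $p$.*

*Proof.* Let $r=1$ in (a) and $r=2$ in (b). For large $k$ put

$$q_k=q(2^{-k}),\qquad N_k=\lceil\log_2(1/q_k)\rceil,\qquad w_k=q_k^rN_k^{-1/2},\qquad W_k=\sum_{i\ge k}w_i.$$

The hypothesis says that $W_k$ is finite. By regularity, $N_k\le k$ and $w_k\le Cw_i$ for $k\le i\le2k$.

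Let $I$ be a dyadic interval of generation $k$, that is, of length $2^{-k}$. We define its *successors* as follows. If $\beta(I)^r\le w_k$, they are the two halves of $I$. Otherwise they are its dyadic subintervals of generation $k+N_k$. Every successor $J$, of generation $l$ say, satisfies

$$\Big|\log\frac{F[J]}{F[I]}\Big|^r\le C(W_k-W_l). \tag{3.3}$$

In the first case this follows from (2.6). In the second case Lemma 4 bounds the left side by $Cq_k^{2r}/w_k=CN_kw_k$, which again gives (3.3).

(a) Let $S_k(z)$ be the slope of $F$ on the half-open dyadic interval of generation $k$ containing $z$. Given $l>k$, follow the successors containing $z$ from generation $k$, as long as their generation does not exceed $l$. Apply (3.3) to these steps, and Lemma 1 to the remaining generations. This gives

$$|\log S_l(z)-\log S_k(z)|\le CW_k+C\sup_{i\ge k}q_iN_i.$$

The right side tends to zero, so $\log S_k$ converges uniformly. Its values on adjacent intervals differ by $O(q_k)$, so the limit is continuous. Since $S_k$ is the derivative of a piecewise linear interpolant of $F$, assertion (a) follows.

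(b) The numbers $\xi_J=F[J]/F[I]-1$ have mean zero over the successors of $I$. By (3.3) they are small and satisfy $\xi_J^2\le C(W_k-W_l)$. By Taylor's formula, the mean of $(1+\xi_J)^p$ is at most $\exp(C_p(W_k-W_l))$, with $C_p\geq 0$ depending also on $p$. Thus

$$\sum_J|J|\,F[J]^p\exp(C_pW_l)\le|I|\,F[I]^p\exp(C_pW_k).$$

Start from a short dyadic interval $I_0$ and repeatedly replace every interval by its successors. The resulting partitions have mesh tending to zero. By the last inequality, the derivatives $f_n$ of the corresponding interpolants satisfy $\sup_n\int_{I_0}f_n^p<\infty$.

For $p=2$, weak compactness shows that $F$ is absolutely continuous on $I_0$. Since $f_n\to F'$ almost everywhere, Fatou's lemma completes the proof. □

**Remark 1.** Only the cases $n=1,2$ of (1.3) were used. The theorem also applies to any rate bounded above by a regular rate with finite integral. For example, admitting $Mt^p$ with $p>1$ forces $F\in C^1$.

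The converse requires a convergence theorem that controls all steps and allows singular functions. Its hypothesis says that, at each scale, only one narrow band of oscillations is visible.

**Theorem 2.** *Let $\omega$ be regular. There is $\varepsilon_0>0$, depending only on $\theta$, with the following property. Suppose that for every $z\in\mathbf R$ and every $0<t\le t_1$ there are positive numbers $m,\delta,\varepsilon,V$ and a function $G\in C^1(\mathbf R)$ such that, with $q=q(t)$:*

(a) *$|F(x)-F(z)-m(x-z+G(x)-G(z))|\le mtq^{30}$ for $|x-z|\le t$;*

(b) *$|G|\le V\delta$, $\ |G'|\le V$ and $\operatorname{Lip}G'\le V/(\delta\sqrt q)$;*

(c) *on every interval $I$, $G$ is within $\varepsilon|I|$ of an affine function;*

(d) *$V\le q^{0.99}$, $\ \varepsilon\le\varepsilon_0q$ and $\varepsilon V\le\varepsilon_0q^2$.*

*Then there is $t_2>0$, depending only on $\omega$ and $t_1$, such that $\beta(I)\le q(|I|)$ for $|I|\le t_2$, and*

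$$|x_n-x^*|\le\omega^{(n)}(t)\qquad(n\ge0) \tag{3.4}$$

*for every $y$, every $t\le t_2$ and every $X_0\in Z(t)$. In particular, $F$ admits $\omega$.*

*Proof.* All scales below are sufficiently small. For $I=[z,z+t]$, the hypotheses give $F[I]\ge m/2$. They then give $\beta(I)\le4(\varepsilon+q^{30})\le q$, provided $\varepsilon_0\le1/8$.

Estimate (3.4) follows by repeating the following induction step: if $X_0\in Z(t)$, then for some $N\ge1$,

$$|e_n|\le\omega^{(n)}(t)\quad(0\le n\le N),\qquad X_N\in Z(\omega^{(N)}(t)). \tag{3.5}$$

Since $\omega$ is nondecreasing, we may assume $t=\max\{|e_{-1}|,|e_0|\}>0$. Then $|x_0-x_{-1}|\ge t/2$. Use the hypotheses with this $t$ and with $z=x^*$, and rescale $F$ so that $m=1$. By (2.5),

$$|e_1|\le C\big(\min\{\varepsilon t,V\delta\}+tq^{30}\big). \tag{3.6}$$

Let $\nu$ be the first index $n\ge0$ with $|e_n|<tq^{20}$, or $\infty$ if there is none. On a subinterval of $[z-t,z+t]$ of length at least $tq^{20}/2$, the slope of $F$ equals the mean of $1+G'$ up to $O(q^{10})$. Induction with (2.3) and (2.4) therefore gives, for $0\le n<\nu$,

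$$|e_{n+1}|\le C(V+q^{10})|e_n|,\qquad X_{n+1}\in Z(|e_n|). \tag{3.7}$$

For $1\le n<\nu$, the Lipschitz bound in (b) also gives

$$|e_{n+1}|\le C\Big(\frac{V|e_{n-1}|}{\delta\sqrt q}+q^{10}\Big)|e_n|. \tag{3.8}$$

If $\nu>1$, then $|e_1|\ge tq^{20}$, so the last term in (3.6) can be absorbed and $|e_1|\le CV\delta$. Thus

$$\frac{|e_1|}{\delta\sqrt q}\le Cq^{0.49},\qquad\frac{|e_2|}{\delta\sqrt q}\le Cq^{1.48}.$$

From (d) and (3.6)–(3.8) we obtain the following bounds, each valid if its index is at most $\nu$:

$$|e_1|\le C\varepsilon_0qt,\quad|e_2|\le C\varepsilon_0q^2t,\quad|e_3|\le Cq^{3.48}t,\quad|e_4|\le Cq^{5.95}t.$$

Choose $\varepsilon_0$ small, and then $t$ small. By (2.2), the four bounds are at most $\omega(t)$, $\omega^{(2)}(t)$, $\omega^{(3)}(t)$ and $\omega^{(5)}(t)$, respectively. If $\nu\ge5$, then $X_5\in Z(|e_4|)$, and (3.5) holds with $N=5$.

Now let $\nu\le4$. If $e_\nu=0$, take $N=\nu+1$. Otherwise write $|e_\nu|=t\exp(-\Lambda)$, where $\Lambda\ge20L$ and $L=\log(1/q)$. Since $X_\nu\in Z(t)$, Lemma 2 applies with $\eta=q(4t)\le Cq$. It gives (3.5) with $N=\nu+k$, provided that

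$$t\exp(-\Lambda/2)\le\omega^{(4+k)}(t). \tag{3.9}$$

If $k=1$, this follows from (2.2) and $\exp(-\Lambda/2)\le q^{10}$. Otherwise $2^k\le Cq\Lambda$, so $k+L\le C\log\Lambda$. Then (2.2) gives

$$\omega^{(4+k)}(t)\ge t\exp(-C\log^2\Lambda).$$

This implies (3.9), because $\Lambda\ge20L$ is large. □

## 4. Examples

We first construct the oscillations to be used in Theorem 2.

**Lemma 5.** *Let $r\in\{1,2\}$, let $q>0$ be small, and put $L=\log(1/q)$. There is a function $\phi$, with primitive $\Phi(x)=\int_0^x\phi$, such that*

$$|\Phi|\le1,\qquad|\phi|\le1,\qquad\operatorname{Lip}\phi\le q^{-1/3},$$

*and $\Phi$ is within $CL^{-1/r}|I|$ of an affine function on every interval $I$. In addition:*

(a) *for $r=1$, $\phi$ is even and nonnegative, equals $1$ for $|x|\le q^{1/4}$, and vanishes for $|x|\ge1$;*

(b) *for $r=2$, $\phi$ is a trigonometric polynomial of period $1$, mean zero and degree at most $q^{-1/3}$, and $\int_0^1\phi^2\ge1/8$.*

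*Proof.* For $r=1$ take $\phi(x)=\min\{1,4L^{-1}\log^+(1/|x|)\}$. With $b=\max_I|x|$,

$$\int_I|\phi(x)-\phi(b)|\,dx\le\frac4L\int_I\log\frac b{|x|}\,dx\le\frac{16|I|}{L}.$$

The other properties are immediate.

For $r=2$ put $N=\lfloor L/8\rfloor$ and use the complex Riesz products

$$R_k(x)=\prod_{l=1}^k\big(1+\mathrm iN^{-1/2}\cos(2\pi5^lx)\big),\qquad\phi=\tfrac12\operatorname{Im}R_N.$$

We have $|R_k|\le(1+1/N)^{N/2}<2$. The terms $d_k=\frac12\operatorname{Im}(R_k-R_{k-1})$ sum to $\phi$ and satisfy $|d_k|\le N^{-1/2}$. Their frequencies have modulus between $\frac34 5^k$ and $\frac54 5^k$.

Recall that if a trigonometric polynomial $f$ has frequencies of modulus in $[\lambda,2\lambda]$, then $\|f'\|_\infty\le C\lambda\|f\|_\infty$ (Bernstein, see [13]), and $f$ has a primitive bounded by $C\lambda^{-1}\|f\|_\infty$ (Bohr [3]). So on $I$, a primitive of $d_k$ is within

$$CN^{-1/2}\min\{5^k|I|^2,\,5^{-k}\}$$

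of an affine function. The sum over $k$ is at most $CN^{-1/2}|I|$.

The degree and the Lipschitz constant of $\phi$ are at most $C5^N\le q^{-1/3}$. Its mean is zero, so $|\Phi|\le1$. Finally, each $\cos(2\pi5^kx)$, $1\le k\le N$, has coefficient $\frac12N^{-1/2}$ in $\phi$. Bessel's inequality gives $\int_0^1\phi^2\ge1/8$. □

**Theorem 3.** *Let $\omega$ be regular.*

(a) *If $\mathcal I_1(\omega)=\infty$, then $\omega$ is admitted by a bi-Lipschitz $F$ that has neither one-sided derivative at $0$.*

(b) *If $\mathcal I_2(\omega)=\infty$, then $\omega$ is admitted by a singular $F$.*

*In both examples the Secant method converges for every $y$ and every starting pair.*

*Proof.* Let $r=1$ in (a) and $r=2$ in (b). Let $1/\delta_0$ be a large integer, and define

$$q_j=q(\delta_j),\quad L_j=\log(1/q_j),\quad\delta_{j+1}=\frac{\delta_j}{\lceil q_j^{-100}\rceil},\quad V_j=a\,q_jL_j^{1/(2r)}.$$

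The constant $a\in(0,1)$ will be chosen small. By (2.1), the part of (1.4) over $[\delta_{j+1},\delta_j]$ is comparable with $q_j^r\sqrt{L_j}$. Hence

$$V_j\to0,\qquad\sum_jV_j^r=\infty. \tag{4.1}$$

Let $\phi_j$ be given by Lemma 5 for $q_j$. For a large index $j_0$ and signs $\sigma_j$, put

$$g_j(x)=\sigma_jV_j\phi_j(x/\delta_j)\quad(j\ge j_0),\qquad g_j=0\quad(j<j_0),\qquad\Pi_j=\prod_{i\le j}(1+g_i).$$

Since $\delta_0$ is small, we have $|g_j|\le1/2$ and

$$\operatorname{Lip}\log\Pi_j\le\sum_{i\le j}2V_iq_i^{-1/3}/\delta_i\le1/\delta_j. \tag{4.2}$$

*The function in (a).* By (4.1), the signs can be chosen so that $P_j=\Pi_j(0)$ stays in $[1/2,2]$ and does not converge. Put $F(x)=\int_0^x\lim_j\Pi_j$.

For $\delta_{j+1}\le|x|\le\delta_j$, the integrand lies between $P_{j-1}$ and $P_j$. So $F$ is odd and bi-Lipschitz. The integrand equals $P_j$ on $[\delta_{j+1},h_j]$, where $h_j=\delta_jq_j^{1/4}$. Thus $F(h_j)/h_j-P_j\to0$, and neither one-sided derivative exists at $0$.

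*The function in (b).* Take all $\sigma_j=1$. The frequencies of $g_n$ are nonzero multiples of $1/\delta_n$, while any product of earlier factors has degree less than $1/(2\delta_n)$. Therefore $\prod_{i=j+1}^n(1+g_i)$ has mean one, and each of its Fourier coefficients is eventually constant in $n$.

These products consequently converge weakly to a positive measure $\mu_j$ of period $\delta_{j+1}$, with mass $\delta_{j+1}$ on each period. The measure $\mu=\Pi_j\mu_j$ does not depend on $j$. It gives positive mass to every interval, and it has no atoms since $2^j\delta_{j+1}\to0$. Its distribution function $F$, with $F(0)=0$, is an increasing homeomorphism.

For $|u|\le1/2$ we have $\sqrt{1+u}\le1+u/2-u^2/16$. So for $j\ge j_0$, the mean of $\sqrt{1+g_j}$ is at most $1-V_j^2/128$. By (4.2), $\log\Pi_{j-1}$ varies by at most $q_{j-1}^{100}=o(V_j^2)$ on an interval of length $\delta_j$. For large $j$ it follows that

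$$\int_0^1\sqrt{\Pi_j}\le\Big(1-\frac{V_j^2}{256}\Big)\int_0^1\sqrt{\Pi_{j-1}}.$$

By (4.1) these integrals tend to zero. By (4.2) again, $F[z,z+\delta_{j+1}]=\Pi_j(z)(1+o(1))$, so $\Pi_j\to F'$ almost everywhere. Fatou's lemma and periodicity give $F'=0$ almost everywhere.

*The hypotheses of Theorem 2.* Given $z$ and a small $t$, choose $j$ with

$$\delta_jq_j^{50}<t\le\delta_{j-1}q_{j-1}^{50}.$$

By (2.1), the numbers $q=q(t)$, $q_j$ and $q_{j-1}$ are comparable. Take

$$m=\Pi_{j-1}(z),\quad G(x)=\int_0^xg_j,\quad\delta=\delta_j,\quad V=V_j,\quad\varepsilon=CV_jL_j^{-1/r}.$$

Lemma 5 gives hypotheses (b) and (c). We have $\varepsilon\le Caq$ and $\varepsilon V\le Ca^2q^2$, so (d) holds for a suitable $a$ and all small $t$.

To check hypothesis (a), note that $\Pi_{j-1}=m(1+O(q^{50}))$ on $[z-t,z+t]$, and that $\delta_{j+1}\le Ctq^{50}$. In the first example, $F'=\Pi_j$ outside $[-\delta_{j+1},\delta_{j+1}]$, and $F'$, $\Pi_j$ and $m$ all lie in $[1/2,2]$. In the second example, splitting the integral into periods of $\mu_j$ gives

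$$\int_z^x(1+g_j)\,d\mu_j=\int_z^x(1+g_j(u))\,du+O\big(\delta_{j+1}+t\delta_{j+1}/\delta_j\big).$$

In both cases the error in hypothesis (a) is $O(mtq^{50})$. Hence $F$ admits $\omega$.

Finally, the range of $t$ in this verification does not depend on $j_0$. So $\beta(I)\le1/400$ for all intervals shorter than some length independent of $j_0$. Since $|F(x)-x|\le2\delta_{j_0}$, the same bound holds for longer intervals if $j_0$ is large. Lemma 3 gives global convergence. □

**Remark 2.** Consider the regular rates

$$\omega(t)=t\,(\log1/t)^{-\alpha}(\log\log1/t)^{-\gamma},\qquad\alpha>0,\ \gamma\in\mathbf R.$$

Theorems 1 and 3 give the following table.

| Property of some $F$ admitting $\omega$ | Possible exactly when |
|---|---|
| singular | $\alpha<\frac12$, or $\alpha=\frac12$ and $\gamma\le\frac14$ |
| not differentiable at some point | $\alpha<1$, or $\alpha=1$ and $\gamma\le\frac12$ |

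The classical integrals recalled in the Introduction would place the two critical values of $\gamma$ at $\frac12$ and $1$.

The last example shows that no asymptotic speed of convergence, however high, can replace the hypothesis of Theorem 1.

**Theorem 4.** *Let $\omega$ be any nondecreasing rate of convergence. There are an increasing homeomorphism $F$ of $\mathbf R$ and $t_1>0$ such that:*

(a) *$F$ has no finite nonzero derivative at any point, and so is singular;*

(b) *for every $y$ and every starting pair, the Secant method converges, and the pairs $X_n$ enter every $Z(t)$;*

(c) *for every $y$, every $t\le t_1$ and every $X_0\in Z(t)$,*

$$|x_{n+13}-x^*|\le\omega^{(n)}(t)\qquad(n\ge0).$$

*Proof.* A nondecreasing rate satisfies $\omega(t)<t$. Choose negative powers of two $\delta_1,\delta_2,\dots$ such that, with $t_j=\delta_j/4$,

$$t_1\in T,\qquad\delta_{j+1}\le4^{-j}\delta_j,\qquad t_{j+1}\le\omega^{(7)}(t_j). \tag{4.3}$$

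Let $\rho$ have period $4$, with $\rho=1$ on $[-1,1)$ and $\rho=-1$ on $[1,3)$. For a small absolute constant $a>0$, put

$$\Pi_j(x)=\prod_{i=1}^j\big(1+a\rho(x/\delta_i)\big),\qquad F_j(x)=\int_0^x\Pi_j.$$

We set $\Pi_0=1$ and $\delta_0=\infty$. All constants in this proof are absolute.

We have $|F_{i+1}-F_i|\le a\delta_{i+1}\Pi_i$. So $F_j$ converges uniformly to a function $F$, with

$$|F-F_j|\le2a\delta_{j+1}\Pi_j. \tag{4.4}$$

For $j\ge1$ we have $F=F_j$ on $\delta_j\mathbf Z$, so $F$ is an increasing homeomorphism. Its slope on the cell of $\delta_j\mathbf Z$ containing $z$ is $\Pi_j(z)$. Consecutive slopes of this kind have ratio $1\pm a$, which proves (a).

The $i$th factor jumps only at odd multiples of $\delta_i$, so no two factors jump at the same point. Together with (4.4), this shows that if $x\in I$ and $\delta_{j+1}/200\le|I|\le\delta_j$, then

$$F[I]=\Pi_j(x)(1+O(a)),\qquad\beta(I)=O(a). \tag{4.5}$$

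For small $a$, Lemma 3 applies and gives (b).

The two intervals defining $\kappa_n$ share the point $x_n$. If both have lengths in $[\delta_{i+1}/200,\delta_j]$, where $i\ge j$, then (4.5) gives, for small $a$,

$$|\log\kappa_n|\le(1+i-j)/4. \tag{4.6}$$

We show that the iteration passes from $Z(t_j)$ to $Z(t_{j+1})$ in at most seven steps. Let $X_0\in Z(t_j)$ and put $\sigma=\delta_{j+1}/100$. As long as $|e_n|>\sigma$, (4.6) with $i=j$ gives $|e_{n+1}|\le|e_n|/2$ and $X_{n+1}\in Z(t_j)$.

*Some index $0\le\nu\le5$ has $|e_\nu|\le\sigma$.* Suppose not. The interval $|x-x^*|\le t_j$ contains at most one corner of $F_j$. There $F_j$ is an affine function plus $\lambda H$, where

$$H(x)=\big(\pm(x-x^*)-d\big)^+,\qquad d\ge0,\qquad|\lambda|\le Ca\,\Pi_j(x^*).$$

Let $H_n$ be the value at $x^*$ of the line interpolating $H$ at $x_{n-1}$ and $x_n$. Put $D_n=-\lambda H_n/F[x_{n-1},x_n]$. By (2.3), (4.4) and (4.5),

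$$|e_{n+1}-D_n|\le Ca\delta_{j+1}\le\sigma/2\qquad(0\le n\le4).$$

So $e_{n+1}$ has the sign of $D_n$, and $0<|e_{n+1}|\le2|D_n|$.

If $e_{n-1}$ and $e_n$ have opposite signs, then $H_n\ge0$, so $e_{n+1}$ has the sign of $-\lambda$. Hence the signs of $e_{-1},e_0,e_1,e_2$ cannot alternate. Also $e_{-1}\ne0$, since $e_1\ne0$. Thus $e_{n-1}$ and $e_n$ have the same sign for some $n\in\{0,1,2\}$.

A line through two points of the graph of $(u-d)^+$ with $u>0$ has its value at $0$ in $[-d,0]$. For this $n$, therefore, $|H_n|\le d$ and $|e_{n+1}|\le Cad\le d$. It follows that $|e_3|,|e_4|\le d$. Then $H(x_3)=H(x_4)=0$ and $D_4=0$, a contradiction.

*Two further steps suffice.* Take the least such $\nu$, so that $X_\nu\in Z(t_j)$. We may assume $e_\nu\ne0$. Choose $i\ge j+1$ with $\delta_{i+1}/100<|e_\nu|\le\delta_i/100$. By (4.6), $|\log\kappa_\nu|\le i-j$.

If $\kappa_\nu\ge1/2$, then $|e_\nu|$ and $|e_{\nu+1}|$ are at most $\exp(i-j)\delta_i/100\le t_{j+1}$. So $X_{\nu+1}\in Z(t_{j+1})$ by (2.4).

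If $\kappa_\nu<1/2$, then both intervals defining $\kappa_{\nu+1}$ have lengths between $\exp(-i)\delta_{i+1}/100\ge\delta_{i+2}/100$ and $\delta_i$. By (4.6), $|\log\kappa_{\nu+1}|\le1/2$. So $X_{\nu+2}\in Z(|e_\nu|)\subset Z(t_{j+1})$.

To prove (c), let $t_{j+1}<t\le t_j$ and $X_0\in Z(t)$. The iteration reaches $Z(t_{j+k})$ within $7k$ steps. By Lemma 3 and (4.3), for $k\ge1$ and $l\ge7k$,

$$|e_l|\le t_{j+k}\le\omega^{(7k-7)}(t).$$

Take $l=n+13$ and $k=\lfloor l/7\rfloor$. Then $7k-7\ge n$, and (c) follows. □

**Remark 3.** With $\omega(t)=t^2$ on $(0,1/2]$, Theorem 4 gives a singular function on which the Secant method has R-order at least two, from every pair and for every $y$. This exceeds the order $(1+\sqrt5)/2$ attained at a simple root of a smooth function with nonzero second derivative. By Remark 1, the delay in (c) cannot be removed. We have not determined the least possible delay.
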